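\documentclass[prl,twocolumn,floatfix]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{The}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem*{Def}{Definition}

\newcommand{\eM}{$\epsilon$-machine}
\newcommand{\eMs}{$\epsilon$-machines}
\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\past}{\overleftarrow{x}}
\newcommand{\Future}{\overrightarrow{X}}
\newcommand{\future}{\overrightarrow{x}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\Mp}{\mathcal{M}^{+}}
\newcommand{\Mm}{\mathcal{M}^{-}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Cryptic Order without Causal States}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cryptic order, the length at which the crypticity expansion terminates, is
defined through a process's forward causal states. We show that for every
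stationary finite-alphabet process it is unchanged by time reversal. Using this,
we prove that if the process is generated by an irreducible hidden Markov model
with $n$ states, unifilar or not, then its cryptic order is either infinite or
at most $n(n-1)/2$. The bound drops by one when the Markov order is infinite,
and both bounds are attained if the alphabet may grow with $n$. For such a model
with rational transition probabilities, we calculate the cryptic order exactly
in polynomial time, although the \eM\ may be exponentially large or uncountable.
For a process known only to have rank $d$, a finite cryptic order is at most
$(d^3-d)/2$.
\end{abstract}

\maketitle

\section{Introduction}

A process seldom comes to us in canonical form. What we usually hold is some
mechanism that generates it, with hidden states chosen for physical reasons or
for convenience. Its intrinsic properties, on the other hand, are defined
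through its optimal predictor, which can be vastly larger than the mechanism.
Which of those properties can be found without building the predictor?

We ask this of the \emph{cryptic order} of Mahoney, Ellison, and Crutchfield
\cite{Maho09a}. Take a stationary process over a finite alphabet $\mathcal{A}$,
with past $\Past_t=\ldots X_{t-2}X_{t-1}$, future $\Future_t=X_tX_{t+1}\ldots$,
and blocks $X_t^L=X_t\ldots X_{t+L-1}$. Its forward and reverse \emph{causal
states} may be identified with the conditional distributions
\begin{align*}
\CS_t^+=\Pr(\Future_t|\Past_t)~,\qquad \CS_t^-=\Pr(\Past_t|\Future_t)~.
\end{align*}
They are the states of the forward and reverse \eMs, and each \emph{shields}:
given it, past and future are independent. Their entropies $C_\mu^\pm$ exceed
the excess entropy $\mathbf{E}=I[\Past_0;\Future_0]$ by the \emph{crypticities}
$\chi^\pm$ \cite{Crut09}. The process is \emph{$k$-cryptic} if
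\begin{align}
H[\CS_k^+|\Future_0]=0~,
\label{eq:def}
\end{align}
and its cryptic order is the least such $k$, or $\infty$ if there is none. We
read Eq.~(\ref{eq:def}) as saying that $\CS_k^+$ is almost surely a function of
$\Future_0$, which covers uncountably many causal states. A $k$-cryptic process
is $j$-cryptic for every $j>k$. Its interest is that $\chi^+$, and so
$\mathbf{E}$, is then given by an expansion that stops at words of length $k$
\cite{Maho09a}.

Reference~\cite{Maho09a} asked for a finite method to find this order. When a
finite \eM\ is supplied, that problem is solved. James et al.\ gave a subset
construction for exactly synchronizing machines \cite{Jame14}. Riechers et al.\
identified the order with the longest merger of two causal-state paths
\cite{Riec16}, so that a finite order is at most the number of pairs of causal
states. Neither result applies to a nonunifilar generator, whose \eM\ is
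typically infinite and can be exponentially large when finite.
(Reference~\cite{Crut10} attaches a cryptic order to each presentation, but that
is a property of the presentation and not of the process.)

The Markov order, in contrast, has long been accessible from a generator. A
process is order-$k$ Markov exactly when all products of $k$ matrices in its
minimal linear presentation have rank at most one \cite{Holl68,Boyl11,Beal26}.
This does not settle our question. Processes of infinite Markov order occur at
every cryptic order, and for them no bound on finite Markov orders says
anything.

Here we show that the cryptic order is also accessible. We first prove that it
is the same in both time directions. We then replace Eq.~(\ref{eq:def}) by a
quartic identity. This leads to a cubic bound in terms of the process's rank, to
the sharp bound in terms of the size of an irreducible hidden Markov model and,
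for rational models, to a polynomial-time algorithm.

\section{Cryptic Order}

\subsection{Time Reversal}

The two crypticities differ in general \cite{Crut09}. So do the two \eMs: the
Butterfly Process of Ref.~\cite{Maho09a} has five causal states forward and
seven in reverse \cite{Maho09b}, and a finite \eM\ can have an infinite reverse
\cite{Elli11}. One therefore expects two cryptic orders. There is only one.

\begin{The}
A stationary process is $k$-cryptic if and only if its time reversal is.
\label{thm:rev}
\end{The}

\begin{proof}
The reversal is $k$-cryptic when $\CS_0^-$ is a function of $\Past_k$. Suppose
that $\CS_k^+$ is a function of $\Future_0=(X_0^k,\Future_k)$. By shielding,
$(\Past_0,X_0^k)$ is independent of $\Future_k$ given $\CS_k^+$. Hence $\Past_0$
is independent of $\Future_k$ given $(X_0^k,\CS_k^+)$, and
\begin{align*}
\CS_0^-&=\Pr(\Past_0|X_0^k,\Future_k)\\
&=\Pr(\Past_0|X_0^k,\CS_k^+,\Future_k)\\
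&=\Pr(\Past_0|X_0^k,\CS_k^+)~.
\end{align*}
The last line is a function of $\Past_k$. For the converse, reverse time.
\end{proof}

There is a topological precedent for the symmetry of \emph{finiteness}: a sofic
shift is of almost finite type when its right Fischer cover is left closing, and
this class is invariant under reversal \cite{Marc85,Boyl85}.

\begin{Cor}
If a $k$-cryptic process has entropy rate $h_\mu$ and finite $C_\mu^\pm$, then
$|C_\mu^+-C_\mu^-|\le k h_\mu$.
\end{Cor}

\begin{proof}
Corollary 1 and the proof of Prop.~4 in Ref.~\cite{Maho09a} give
$\chi^+=kh_\mu-H[X_0^k|\CS_k^+]$. Thus $0\le\chi^+\le kh_\mu$. By
Thm.~\ref{thm:rev} the same holds for $\chi^-$, and
$C_\mu^+-C_\mu^-=\chi^+-\chi^-$.
\end{proof}

\subsection{Decisive Words}

A \emph{linear presentation} consists of a real row vector $\pi$, matrices
$T^{(x)}$, and a column vector $\one$ with $\Pr(w)=\pi T^{(w)}\one$. Here
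$T^{(w)}$ is the product of the matrices along the word $w$. We use two kinds.

In a \emph{hidden Markov model} (HMM) the matrices are nonnegative, their sum is
stochastic and irreducible, $\pi$ is its stationary distribution, and $\one$ is
the all-ones vector. In a \emph{minimal} presentation the entries may have
either sign, but the vectors $\pi T^{(u)}$ span all rows and the vectors
$T^{(v)}\one$ span all columns. Its dimension is the process's \emph{rank}.

In either case, define the mixed states \cite{Blac57}
\begin{align*}
\alpha(\past)=\lim_{L\to\infty}\frac{\pi T^{(u)}}{\Pr(u)}~,\qquad
\beta(\future)=\lim_{L\to\infty}\frac{T^{(v)}\one}{\Pr(v)}~,
\end{align*}
where $u$ is the length-$L$ suffix of $\past$ and $v$ is the length-$L$ prefix
of $\future$. Both sequences are bounded martingales. For an HMM, their
coordinates are conditional probabilities of hidden states, divided by $\pi_i$
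in the second case. For a minimal presentation, their pairings with the spanning
vectors are conditional probabilities of words. So the limits exist almost
surely, and their integrals over the cylinders of $u$ and $v$ are $\pi T^{(u)}$
and $T^{(v)}\one$. Comparing on cylinders gives
\begin{multline}
\Pr(\Past_0\in d\past,\,X_0^k=w,\,\Future_k\in d\future)\\
=\alpha(\past)T^{(w)}\beta(\future)\,\Pr(d\past)\Pr(d\future)~.
\label{eq:density}
\end{multline}

Let $\Mp$ and $\Mm$ be the closed supports of the distributions of $\alpha$ and
$\beta$. Then
\begin{align*}
\spn\Mp=\spn\{\pi T^{(u)}\}~,\quad \spn\Mm=\spn\{T^{(v)}\one\}~.
\end{align*}
For any row $\alpha$ we abbreviate $\alpha_w=\alpha T^{(w)}$. By
Eq.~(\ref{eq:density}) and continuity, $\alpha_w\beta\ge0$ on $\Mp\times\Mm$.

Both sets are closed under the dynamics, up to scale. Indeed,
$\alpha(\Past_1)$ is almost surely $\alpha(\Past_0)T^{(X_0)}$, normalized. By
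continuity, $\alpha_x/(\alpha_x\one)\in\Mp$ whenever $\alpha\in\Mp$ and
$\alpha_x\one>0$. If instead $\alpha_x\one=0$, then $\alpha_x=0$. This is clear
for an HMM, and in a minimal presentation the nonnegative function
$\beta\mapsto\alpha_x\beta$ has mean zero. Thus every $\alpha_w$ is a
nonnegative multiple of an element of $\Mp$. Likewise every $T^{(w)}\beta$ is a
nonnegative multiple of an element of $\Mm$.

Call two rows \emph{equivalent} if they agree as functions on $\Mm$. By
Eq.~(\ref{eq:density}), the causal state reached from $\past$ on $w$ is the ray
through $\alpha(\past)_w$, up to equivalence.

\begin{Def}
A word $w$ is \emph{decisive} if
\begin{align*}
Q_w=(\alpha_w\beta)(\gamma_w\beta)
\bigl[(\alpha_w\beta)(\gamma_w\beta')-(\alpha_w\beta')(\gamma_w\beta)\bigr]
\end{align*}
vanishes for all $\alpha,\gamma\in\Mp$ and $\beta,\beta'\in\Mm$.
\end{Def}

That is, any two of the functions $\alpha_w$ on $\Mm$ either are proportional or
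have disjoint supports. We call the rays through the nonzero ones the
\emph{branches} of $w$. Having disjoint supports, they are linearly independent.

\begin{Prop}
The process is $k$-cryptic if and only if every word of length $k$ is decisive.
\label{prop:crit}
\end{Prop}

\begin{proof}
Draw two pasts independently, conditioned on $X_0^k=w$ and on $\Future_k$.
Equation~(\ref{eq:def}) holds exactly when they almost surely lead to the same
causal state at time $k$. Let $\alpha,\gamma,\beta$ be the mixed states of the
two pasts and of $\Future_k$. By Eq.~(\ref{eq:density}), for each $w$ their
joint distribution has the same null sets as the product distribution restricted
to $(\alpha_w\beta)(\gamma_w\beta)>0$. On that set, the two causal states agree
exactly when the bracket in $Q_w$ vanishes for all $\beta'\in\Mm$. So
Eq.~(\ref{eq:def}) says that $Q_w=0$ for almost every $(\alpha,\gamma,\beta)$
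and every $\beta'$. Continuity extends this to the supports.
\end{proof}

\begin{Cor}
A $k$-cryptic process of rank $d$ has at most $d|\mathcal{A}|^k$ causal states
in each direction. In particular, a finite \eM\ with an infinite reverse is
$\infty$-cryptic.
\end{Cor}

\begin{proof}
Each word of length $k$ has at most $d$ branches. The reversal is $k$-cryptic by
Thm.~\ref{thm:rev} and has rank $d$ by transposition.
\end{proof}

\subsection{Crypticity versus Rank}

Words act on tensors factor by factor, and hence on invariant subspaces and
their quotients. We write this action as $\xi\cdot w$. We write
$\xi(\beta,\beta')$ for a two-index tensor evaluated on two columns, and
$\Lambda^2$ for antisymmetric tensors. A vector \emph{dies} if every
sufficiently long word sends it to zero. The following fact is standard.

\begin{Lem}
In a space of dimension $m$, a vector that dies is sent to zero by every word of
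length $m$. If some vector of the space does not die, length $m-1$ suffices.
\label{lem:die}
\end{Lem}

\begin{proof}
Let $Z_j$ be the subspace sent to zero by all words of length $j$. Then $Z_0=0$,
$Z_j\subseteq Z_{j+1}$, and
$Z_{j+1}=\{\xi:\xi\cdot x\in Z_j\text{ for all }x\}$. So the chain grows
strictly until it first repeats and is constant afterward.
\end{proof}

Applied directly to the quartic $Q_w$, the lemma gives a bound of order $d^4$.
Splitting off the disjoint pairs first does better.

\begin{The}
If a stationary process of rank $d$ has finite cryptic order, then that order is
at most $(d^3-d)/2$.
\label{thm:rank}
\end{The}

\begin{proof}
Work in a minimal presentation, with row space $V$, where equivalence is
equality. Let $D\subseteq V\otimes V$ be spanned by the $\alpha\otimes\alpha$
with $\alpha\in\Mp$. Let $O$ be spanned by the $\gamma\otimes\alpha$ for which
$\gamma,\alpha\in\Mp$ have disjoint supports on $\Mm$. Both subspaces are
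invariant under words and under exchange of the factors.

Fix $\alpha,\gamma\in\Mp$. Long words are decisive, so $\gamma\otimes\alpha$
dies modulo $D+O$. The quotient is the direct sum of its symmetric and
antisymmetric parts. Each has dimension at most $\binom d2$, because
$\dim D\ge d$. By Lem.~\ref{lem:die}, for any $u$ of length $\binom d2$,
\begin{align*}
\gamma_u\otimes\alpha_u=z+o~,\qquad z\in D,\ o\in O~.
\end{align*}

Let $v$ be a long word, with branches spanned by $a_1,a_2,\ldots$. Then
$z\cdot v$ is a combination of the $a_i\otimes a_i$, and $o\cdot v$ is a
combination of the $a_i\otimes a_j$ with $i\ne j$. Their sum is a multiple of a
single $a_i\otimes a_j$. By independence, either $z\cdot v=0$, or
$z\cdot v=\gamma_{uv}\otimes\alpha_{uv}$ with proportional factors. It follows
that $z\otimes\alpha_u$ and $z\otimes\gamma_u$, antisymmetrized in their last
two factors, both die in $V\otimes\Lambda^2V$.

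Now take any $v$ of length $d\binom d2$, and put $w=uv$ and $z'=z\cdot v$.
Lemma~\ref{lem:die} gives, for $\beta,\beta'\in\Mm$,
\begin{align*}
z'(\beta,\beta')\,(\alpha_w\beta)&=z'(\beta,\beta)\,(\alpha_w\beta')~,\\
z'(\beta,\beta')\,(\gamma_w\beta)&=z'(\beta,\beta)\,(\gamma_w\beta')~.
\end{align*}
Since $O$ vanishes at $(\beta,\beta)$, we have
$z'(\beta,\beta)=(\gamma_w\beta)(\alpha_w\beta)$. Eliminating $z'(\beta,\beta')$
yields $Q_w=0$. Finally, $|w|=(d+1)\binom d2=(d^3-d)/2$.
\end{proof}

This covers quantum generators, since a $q$-dimensional memory gives rank at
most $q^2$.

\subsection{Crypticity versus Hidden States}

For an HMM, the splitting $z+o$ can be made entry by entry, so that both parts
are nonnegative. That is what removes the third power. In this subsection we fix
an $n$-state HMM whose process is $K$-cryptic for some finite $K$. \emph{Long}
means of length at least $K$, and
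\begin{align*}
N=\binom n2~.
\end{align*}

The \emph{pair graph} has as vertices all ordered pairs of hidden states. It has
an edge from $(i,j)$ to $(i',j')$, labeled $x$, when
$T^{(x)}_{ii'}T^{(x)}_{jj'}>0$. Consider a long walk from $(i,j)$ to $(i',j')$
with label $w$. Choose $\alpha,\gamma\in\Mp$ with $\alpha_i,\gamma_j>0$ and
$\beta,\beta'\in\Mm$ with $\beta_{i'},\beta'_{j'}>0$. These exist because the
mixed states have means $\pi$ and $\one$.

\begin{Def}
The walk is \emph{linked} if $\alpha_w$ and $\gamma_w$ lie on the same branch of
$w$. Otherwise it is \emph{parted}.
\end{Def}

\begin{Def}
A pair is \emph{old} if arbitrarily long walks end at it, \emph{lasting} if
arbitrarily long walks start from it, and \emph{essential} if it is both.
\end{Def}

Successors of old pairs are old, predecessors of lasting pairs are lasting, and
diagonal pairs are essential. A walk of length $n^2$ contains a cycle, so it
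starts at a lasting pair and ends at an old one. All of these notions are
unchanged when the two components are exchanged.

\begin{Lem}
\label{lem:link}
(a) Whether a long walk is linked does not depend on the choices above, and all
its long subwalks have the same status.

(b) All long walks that start or end at a given essential pair have the same
status.

(c) If $\alpha_i\alpha_j>0$ for some $\alpha\in\Mp$, then $(i,j)$ is old. If
$\beta_i\beta_j>0$ for some $\beta\in\Mm$, then a long linked walk starts at
$(i,j)$.
\end{Lem}

\begin{proof}
(a) Every admissible $\alpha$ has $\alpha_w\beta>0$, so all of them give the
same branch. The same goes for $\gamma$. Since $\gamma_w\beta'>0$, the walk is
linked exactly when $\alpha_w\beta'>0$. If $w=uw'v$ with $w'$ long, then
$\alpha_u$ and $T^{(v)}\beta'$ are, up to scale, admissible for the subwalk
labeled $w'$. The test for the subwalk is therefore the same inequality.

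(b) Concatenate any incoming long walk with any outgoing one and apply (a).

(c) The condition $\beta_i\beta_j>0$ is open, so it holds for a set of futures
of positive probability. For almost every such future and each of its prefixes
$v$, the mixed state is a positive multiple of $T^{(v)}\tilde\beta$ for some
$\tilde\beta\in\Mm$. Hence a walk labeled $v$ leads from $(i,j)$ into
$\supp\tilde\beta\times\supp\tilde\beta$. When $v$ is long, the choice
$\beta=\beta'=\tilde\beta$ in (a) shows that this walk is linked. The same
argument with pasts produces arbitrarily long walks into $(i,j)$ when
$\alpha_i\alpha_j>0$.
\end{proof}

By (b), each essential pair is itself linked or parted. Among the $N$ unordered
pairs of distinct states, let $e$ be the number that are essential, $f^+$ the
number that are lasting but not old, and $f^-$ the number that are old but not
lasting.

We must also account for the HMM's redundancy. Put $C=\spn\Mm$ and
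$R=\spn\Mp+C^\perp$, where $\perp$ denotes the annihilator. We use only that $R$
and $C$ are invariant and satisfy the symmetric relations
\begin{align}
R=\spn\Mp+C^\perp~,\quad C=\spn\Mm+R^\perp~.
\label{eq:RC}
\end{align}
(The second holds because $R^\perp\subseteq C$.) Let
\begin{align*}
s^+=n-\dim R~,\qquad s^-=n-\dim C~.
\end{align*}
The space $V=R/C^\perp$ has dimension $d=n-s^+-s^-$, and its dual is
$V^*=C/R^\perp$. By Eq.~(\ref{eq:RC}), $\Mp$ spans $V$, and two rows in $R$ are
equivalent exactly when they are equal in $V$.

Let $G^+\subseteq\Lambda^2V$ be the image of the tensors in $\Lambda^2R$ that
are supported on old pairs. Let $G^-\subseteq\Lambda^2V^*$ be the image of the
tensors in $\Lambda^2C$ that are supported on lasting pairs. Both are invariant.
Finally, set
\begin{align*}
g^\pm&=\dim G^\pm~,\qquad b^\pm=ds^\pm+\binom{s^\pm+1}{2}~,\\
\ell^\pm&=f^\pm+b^\pm+g^\pm~.
\end{align*}

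\begin{Prop}
If $\ell^+\le N$, then the process is $N$-cryptic.
\label{prop:forward}
\end{Prop}

\begin{proof}
Write a word of length $N$ as $w=w_1w_2w_3$, with $|w_1|=f^+$, $|w_2|=b^+$, and
$|w_3|\ge g^+$. Fix $\alpha,\gamma\in\Mp$ and $\beta,\beta'\in\Mm$ with
$\alpha_w\beta>0$ and $\gamma_w\beta>0$. We must show that the bracket in $Q_w$
vanishes. Decompose
\begin{align*}
\gamma_{w_1}\otimes\alpha_{w_1}=z+o~,
\end{align*}
where $o$ keeps the entries at parted essential pairs and $z$ keeps the rest.

\emph{Step 1: long continuations.} Every pair in the support of $z+o$ is either
old or not lasting. Otherwise, all $f^++1$ pairs on a walk labeled $w_1$ leading
to it would be lasting but not old. None would be diagonal, so some unordered
pair would repeat. A repetition gives a cycle: if the components come back
exchanged, follow the segment by its exchanged copy. The pair would then be old,
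a contradiction.

Let $|v|\ge\max(K,n^2)$. Every walk labeled $w_1v$ that starts in
$\supp\gamma\times\supp\alpha$ is at a lasting, and hence essential, pair after
$w_1$. That pair has the status of the whole walk. This status is decided by
$\gamma_{w_1v}$ and $\alpha_{w_1v}$, so it is common to all such walks.
Therefore one of the following holds:
\begin{itemize}
\item[(i)] $z\cdot v=0$ and $o\cdot v=\gamma_{w_1v}\otimes\alpha_{w_1v}$;
\item[(ii)] $o\cdot v=0$ and $z\cdot v=\gamma_{w_1v}\otimes\alpha_{w_1v}$, with
factors that are proportional in $V$.
\end{itemize}

\emph{Step 2: entering $R$.} Let $W=\mathbb{R}^n/C^\perp$. It contains $V$ and
has dimension $d+s^+$. In both cases above $o\cdot v\in R\otimes R$, so $o$ dies
in $(W\otimes W)/(V\otimes V)$. The symmetric part of this quotient has
dimension
\begin{align*}
\binom{d+s^++1}{2}-\binom{d+1}{2}=b^+~,
\end{align*}
and the antisymmetric part has dimension $b^+-s^+$. By Lem.~\ref{lem:die}, the
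image of $o\cdot w_2$ in $W\otimes W$ lies in $V\otimes V$.

Contract the first factor of $o\cdot w_2$ with the column $T^{(w_3)}\beta\in C$
and call the resulting row $\eta$. Its image in $W$ lies in $V$, so $\eta\in R$.
Put $\rho=\alpha_{w_1w_2}$. Entrywise,
$0\le o\cdot w_2\le\gamma_{w_1w_2}\otimes\rho$, and so
\begin{align}
\supp\eta\subseteq\supp\rho~.
\label{eq:supp}
\end{align}

\emph{Step 3: the parted contribution.} The row $\rho$ is a positive multiple of
an element of $\Mp$. By Eq.~(\ref{eq:supp}) and Lem.~\ref{lem:link}(c),
$\eta\wedge\rho$ is supported on old pairs. Its image therefore lies in $G^+$.

That image dies. For long $v$, the row $\eta_v$ is in $V$ a linear combination
of the branches of $v$, because $\Mp$ spans $V$. By Eq.~(\ref{eq:supp}), it
vanishes at every point of $\Mm$ where $\rho_v$ does. The branches have disjoint
supports, so $\eta_v$ is a multiple of $\rho_v$ in $V$.

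Since $|w_3|\ge g^+$, Lem.~\ref{lem:die} now gives
$\eta_{w_3}=\lambda\alpha_w$ in $V$ for some $\lambda$. Put $o'=o\cdot w_2w_3$,
so that $\eta_{w_3}\beta=o'(\beta,\beta)$. If this number were positive, a walk
would lead from a parted pair into $\supp\beta\times\supp\beta$. By
Lem.~\ref{lem:link}(a) and (c), it would extend to a long linked walk, which is
impossible. As $\alpha_w\beta>0$, we conclude that $\lambda=0$. Thus
$o'(\beta,\beta')=0$. Exchanging $\alpha$ and $\gamma$ transposes $o$, and
$\gamma_w\beta>0$ as well. Hence
\begin{align}
o'(\beta,\beta')=o'(\beta',\beta)=0~.
\label{eq:o}
\end{align}

\emph{Step 4: the remaining contribution.} The pairs that are old or not lasting
form a set closed under successors. The antisymmetric tensors supported on it
have an invariant image in $\Lambda^2W$, of dimension at most $N-f^+$. By
Step~1, the antisymmetric part of $z$ maps into this space and dies there. Since
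$|w_2w_3|=N-f^+$, the tensor $z'=z\cdot w_2w_3$ satisfies
\begin{align}
z'(\beta,\beta')=z'(\beta',\beta)~.
\label{eq:z}
\end{align}
Because $z'+o'=\gamma_w\otimes\alpha_w$, Eqs.~(\ref{eq:o}) and (\ref{eq:z}) give
$Q_w=0$. Proposition~\ref{prop:crit} completes the proof.
\end{proof}

Nothing so far ensures that $\ell^+\le N$. Theorem~\ref{thm:rev}, however, lets
us choose the direction of time, and one direction is always short enough.

\begin{Lem}
$\min(\ell^+,\ell^-)\le N$.
\label{lem:count}
\end{Lem}

\begin{proof}
We have $f^++f^-+e\le N$. If $s^+=0$, then $b^+=0$, and $g^+\le e+f^-$ gives
$\ell^+\le N$. The case $s^-=0$ is symmetric. Assume that $s^+,s^-\ge1$.

The pairing of $\Lambda^2V$ with $\Lambda^2V^*$ is nondegenerate, so its
restriction to $G^+\times G^-$ has rank at least $g^++g^--\binom d2$. On
representatives it is $\sum_{i<j}\xi_{ij}\zeta_{ij}$, with $\xi$ supported on
old pairs and $\zeta$ on lasting pairs. Only essential pairs contribute, so the
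rank is at most $e$. Therefore
\begin{align*}
\ell^++\ell^-&\le N+\binom d2+b^++b^-\\
&=2N+s^++s^--s^+s^-\\
&\le 2N+1~,
\end{align*}
where the middle line expands $N=\binom{d+s^++s^-}{2}$. Both $\ell^\pm$ are
integers, so one of them is at most $N$.
\end{proof}

\begin{The}
If a process generated by an irreducible $n$-state HMM has finite cryptic order,
then that order is at most $n(n-1)/2$.
\label{thm:main}
\end{The}

\begin{proof}
If $\ell^+\le N$, apply Prop.~\ref{prop:forward}. Otherwise $\ell^-\le N$. With
$\Pi=\mathrm{diag}(\pi)$, the matrices $\Pi^{-1}(T^{(x)})^\top\Pi$ form an HMM
for the reversed process, which is $K$-cryptic by Thm.~\ref{thm:rev}. The maps
$\beta\mapsto\beta^\top\Pi$ and $\alpha\mapsto\Pi^{-1}\alpha^\top$ take our
columns and rows to its rows and columns, preserving supports, pairings, and the
action of each symbol. They exchange $\Mp$ with $\Mm$ and $R$ with $C$, and they
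preserve Eq.~(\ref{eq:RC}). The pair graph is reversed, so old and lasting are
exchanged too. Thus $\ell^-$ plays the role of $\ell^+$, and
Prop.~\ref{prop:forward} shows that the reversed process is $N$-cryptic. By
Thm.~\ref{thm:rev}, so is the original.
\end{proof}

\begin{Cor}
If, in addition, the Markov order is infinite, then the cryptic order is at most
$n(n-1)/2-1$.
\label{cor:nonmarkov}
\end{Cor}

\begin{proof}
The Markov order is unchanged by reversal, so we may assume that $\ell^+\le N$.
For $|u|=n^2$ and $\alpha,\gamma\in\Mp$, the image of $\gamma_u\wedge\alpha_u$
lies in $G^+$. If all of $G^+$ died, each sufficiently long word would have at
most one branch. It would then determine the causal state, and the Markov order
would be finite. So some element of $G^+$ does not die. The space used in Step~4
contains $G^+$. Hence the second part of Lem.~\ref{lem:die} applies in Steps~3
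and 4, and $w_3$ may be shortened by one symbol.
\end{proof}

\subsection{Calculating the Order}

Proposition~\ref{prop:crit} is not yet a usable test, since it refers to the
sets $\mathcal{M}^\pm$, which we are not given and which may be fractal. We
replace them by the orbits of one row and one column. The next lemma, a version
of Blackwell and Dubins' merging of opinions \cite{Blac62}, shows that this
cannot make the test pass falsely.

\begin{Lem}
For an HMM, let $a\in\spn\Mp$ have $a\one\ne0$. Up to equivalence, every element
of $\Mp$ is a limit of scalar multiples of rows $a_u$.
\label{lem:merge}
\end{Lem}

\begin{proof}
The random variable $Y=a\beta(\Future_0)$ is bounded and has mean $a\one\ne0$.
For $u=X_0^L$ and a fixed word $v$,
\begin{align*}
\frac{a_uT^{(v)}\one}{\Pr(u)}
=\mathbb{E}\bigl[\,Y\,1\{X_L^{|v|}=v\}\,\big|\,X_0^L\bigr]~.
\end{align*}
By martingale convergence, $\mathbb{E}[Y|X_0^L]\to Y$ in mean. Using
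stationarity as well,
$\Pr(X_L^{|v|}=v|X_0^L)-\alpha(\Past_L)T^{(v)}\one\to0$ in mean. Finitely many
columns $T^{(v)}\one$ span $\spn\Mm$. So, up to equivalence,
\begin{align}
a_u/\Pr(u)-Y\alpha(\Past_L)\to0
\label{eq:merge}
\end{align}
in probability. Choose $\delta>0$ with $\Pr(|Y|>\delta)>0$, and let $U$ be a
neighborhood of a point of $\Mp$. An irreducible HMM generates an ergodic
process. Hence the probabilities of the events
$\{|Y|>\delta,\ \alpha(\Past_L)\in U\}$ have a positive Ces\`aro limit. These
events therefore contain outcomes on which the difference in
Eq.~(\ref{eq:merge}) is arbitrarily small. Divide by $Y$ there.
\end{proof}

It remains to find a row and a column whose orbits cannot make the test fail
falsely. Gaussian elimination supplies them. The procedure is as follows.

\begin{enumerate}
\item Choose any word $w_0$ of length $N$ with $\Pr(w_0)>0$.
\item In the reduced echelon basis of $(\spn\Mp)T^{(w_0)}$, choose a row $a$
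with $a\one\ne0$. In the reduced echelon basis of $T^{(w_0)}\spn\Mm$, choose a
column $c$ with $\pi c\ne0$.
\item For $k=0,\ldots,N$, test whether $Q_w=0$ for all $w$ of length $k$, when
$\alpha,\gamma$ range over the rows $a_u$ and $\beta,\beta'$ range over the
columns $T^{(v)}c$. Return the first $k$ that passes, or $\infty$ if none does.
\end{enumerate}

The choices in the second step are possible because the two spaces contain
$\pi T^{(w_0)}$ and $T^{(w_0)}\one$.

\begin{The}
Given an irreducible HMM with rational entries, this procedure returns the
cryptic order of its process in time polynomial in the length of the input.
\label{thm:alg}
\end{The}

\begin{proof}
Suppose that test $k$ passes. The form $Q_w$ is continuous, is homogeneous in
each argument, and depends only on pairings between $\spn\Mp$ and $\spn\Mm$. By
Lem.~\ref{lem:merge} and its time reversal, it vanishes on $\Mp$ and $\Mm$. So
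the process is $k$-cryptic. In particular, the answer is correct when the order
is infinite.

Now suppose that the order is a finite number $k$. Then $k\le N$ by
Thm.~\ref{thm:main}, so $w_0$ is decisive. For each of its branches, take the
span of the rows $\alpha_{w_0}$ on that branch, with $\alpha\in\Mp$. These spans
add up to $(\spn\Mp)T^{(w_0)}$. They occupy disjoint sets of coordinates,
because two such rows that are positive at the same hidden state are both
positive on some $\beta\in\Mm$. The reduced echelon basis of their sum is
therefore the union of their reduced echelon bases. So $a$ belongs to a single
span and is equivalent to a multiple of an element of $\Mp$. The same is then
true of every $a_u$. By Thm.~\ref{thm:rev}, the mirror statement holds for every
$T^{(v)}c$. Proposition~\ref{prop:crit} now shows that test $k$ passes.

For the running time, note that $Q_w$ is the pairing of
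$(\alpha\otimes\alpha\otimes\gamma\otimes\gamma)\cdot w$ with
\begin{align}
\beta\otimes\beta\otimes\beta\otimes\beta'
-\beta\otimes\beta'\otimes\beta\otimes\beta~.
\label{eq:test}
\end{align}
In dimension $m$, a basis for the span of a vector's orbit is found by applying
symbols repeatedly and keeping each independent image \cite{Tzen92}. This keeps
at most $m$ words, each shorter than $m$. Apply this method to $\pi$ and $\one$
to obtain $\spn\mathcal{M}^\pm$, and then to $a^{\otimes2}$, $c^{\otimes3}$, and
$c$. Tensor products give a spanning set for the columns in Eq.~(\ref{eq:test})
and a basis of
\begin{align*}
J_0=\spn\{a_u^{\otimes2}\otimes a_{u'}^{\otimes2}\}~.
\end{align*}
Put $J_{k+1}=\sum_xJ_k\cdot x$, selecting each basis from the images of the
preceding one. Test $k$ asks whether $J_k$ annihilates those columns. All
dimensions are at most $n^4$. Every vector kept is built from $\pi$, $\one$,
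$a$, and $c$ by $O(n^3)$ multiplications by input matrices, so it has polynomial
bit length.
\end{proof}

\section{Examples}

We first run the procedure on a familiar process. We then show that the bounds
for HMMs are attained, and finish with a process whose \eMs\ are too large to be
a practical route to its order.

The Ladder and Odometer machines below are unifilar, have distinguishable
states, and have a symbol that reveals the state. They are therefore \eMs. In
each, all symbols available at a state are equally likely. For such machines the
cryptic order is the length of the longest \emph{merge}: a word along which two
state paths stay distinct until the last symbol joins them
\cite[Lem.~1]{Riec16}.

\subsection{Even Process: $0$-Cryptic}

The Even Process has
\begin{align*}
T^{(0)}=\begin{pmatrix}\frac12&0\\0&0\end{pmatrix},\qquad
T^{(1)}=\begin{pmatrix}0&\frac12\\1&0\end{pmatrix}.
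\end{align*}
Here $N=1$. With $w_0=1$, both echelon bases consist of coordinate vectors. The
orbits of $a$ and $c$ stay on the coordinate axes, and test $0$ passes.

The choice of $a$ and $c$ matters. Suppose that we had used $\pi$ and $\one$.
The rows $\pi$ and $\pi T^{(0)}$ remain independent after $1^k$, and both remain
positive on $\one$. Every test would then fail.

\subsection{Ladder Process: $\binom n2$-Cryptic}

Let $n\ge2$ and list the unordered pairs of states as $P_1,\ldots,P_N$. The
symbol $x_t$ is available only at the two states of $P_t$. For $t<N$ it maps
$P_t$ bijectively to $P_{t+1}$, while $x_N$ sends both of its states to state
$1$. Each state $i$ also has a private symbol leading to $i+1$ modulo $n$.

Two distinct states share exactly one symbol. The longest merge is
$x_1\cdots x_N$, so the order is $N$ and Thm.~\ref{thm:main} is sharp.

For $n\ge3$, alter the machine so that $x_{N-1}$ sends both of its states to $1$
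and $x_N$ fixes both of its states. The pair $P_N$ never merges, and repetitions
of $x_N$ never synchronize. The Markov order is now infinite and the cryptic
order is $N-1$. Together with the Even Process for $n=2$, this shows that
Cor.~\ref{cor:nonmarkov} is sharp.

\subsection{Odometer Process: $n^2/4$-Cryptic}

Quadratic growth needs only four symbols. Take $n=2m\ge4$ states
$A_1,\ldots,A_m$ and $B_1,\ldots,B_m$, with transitions
\begin{align*}
0&:\ A_i\to A_{i+1}\ (i<m),\quad B_j\to B_j~,\\
1&:\ A_m\to A_1,\quad B_j\to B_{j+1}\ (j<m)~,\\
2&:\ A_m\to A_1,\quad B_m\to A_1~,\\
3&:\ A_m\to B_1~.
\end{align*}
Only $A_i$ can emit $0^{m-i}3$, and $B_j$ can emit $m-j$ consecutive $1$s but no
more. So the states are distinguishable. Two $A$ states never merge, and neither
do two $B$ states. A pair $(A_i,B_j)$ shares exactly one symbol, which advances
it as a two-digit counter until $(A_m,B_m)$ merges. The cryptic order is thus
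$m^2$. The Markov order is infinite, since a run of $0$s leaves $j$ unknown.

\subsection{Needle Process: At Most $2m$-Cryptic}

For $m\ge2$, concatenate independent blocks $\#\,u\,1\,v$. Here $u$ and $v$ are
independent strings of fair bits, with lengths uniform on $\{0,\ldots,m-1\}$.
The resulting stationary process is reversible. It has a nonunifilar HMM with
$2m$ states, which count down the bits remaining in $u$ or in $v$. Every allowed
word of length $2m$ contains a $\#$, and so the process is $2m$-cryptic.

Now observe $\#s_1\cdots s_m$, where $s$ is a nonzero binary word. For
$0\le j<m$, the probability that exactly $j$ more bits precede the next $\#$ is
proportional to $s_{j+1}+\cdots+s_m$. This sum counts the possible positions of
the planted $1$. These probabilities determine $s$, so there are at least
$2^m-1$ causal states in each direction.

Run an independent Even Process alongside and observe both outputs. The result
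has an irreducible HMM with $4m$ states, infinite Markov order, finite cryptic
order, and two exponentially large \eMs. Theorem~\ref{thm:alg} finds its order
in time polynomial in $m$.

\section{Conclusion}

The cryptic order is defined through the forward \eM, yet it depends much less
on that machine than the definition suggests. It is the same for prediction and
for retrodiction. When finite, it is bounded by the number of pairs of states in
any irreducible HMM for the process, however many causal states there are. So if
the crypticity expansion of such a process has not terminated by length
$n(n-1)/2$, it never will. For a rational model, linear algebra decides whether
and where it terminates.

Several questions remain. We do not know whether the cubic bound of
Thm.~\ref{thm:rank} can be made quadratic. Our improvement for HMMs uses
positivity through Eq.~(\ref{eq:supp}), and the choice of $a$ and $c$ uses it
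again, so neither argument carries over as it stands to quantum generators. For
four symbols and even $n$, we have placed the largest finite order between
$n^2/4$ and $n(n-1)/2$, but have not determined it. Lastly, the algorithm tests
exact identities. A model inferred from data calls for an approximate version,
one that bounds the error term $H[\CS_k^+|\Future_0]$ directly from the
generator.

\end{document}
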